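# Convergence Thresholds for Tabu Search with a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tabu Search on the n-dimensional boolean cube is considered. Moves change one or two coordinates, the last l moves are forbidden, and each step takes the best of r randomly sampled unforbidden moves. Kochetov and Goncharov observed that their convergence theorem may fail for this variant. We show how far it extends, in terms of r and the number s = n(n+1)/2 − l of unforbidden moves. For r ≥ 7 one objective function defeats every list length. For r ≤ 6 an optimum of every function is found with probability 1, under every tie-breaking rule, if s ≥ ⌊(r−1)/2⌋n + 8r. This bound is tight up to an additive constant for r ≠ 5, and up to a constant factor for r = 5. The linear lower bounds use tie-breaking that depends on the tabu list. This is unavoidable, since s ≥ C log n suffices without such dependence.

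## 1. Introduction

Several forms of Glover's Tabu Search [4] are known to converge. Faigle and Kern [2] treat a probabilistic form close to Simulated Annealing. Hanafi [6] and Glover and Hanafi [5] treat deterministic forms that remember the visited solutions. Kochetov and Goncharov [8] use an ordinary list of recent moves and sample each neighbor independently. They prove that the resulting Markov chain is irreducible, so that an optimum is found with probability 1.

Their proof needs samples that can be arbitrarily small. They also introduce the variant with exactly r sampled neighbors, and give a counterexample in the deterministic case, where all unforbidden neighbors are sampled. We know of no earlier result that locates the boundary of convergence for this variant.

Table 1 gives our bounds for that boundary. Here M = n(n+1)/2 is the number of moves and s = M − l. The main results are the linear lower bounds. They show that the search can be kept from the optimum forever, although it has a linear number of possible moves at each step.

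**Table 1.** Convergence for n ≥ 17 and r ≤ s ≤ M

| r | Holds for all functions and tie rules if | Fails for some function and tie rule if |
|---|---|---|
| 1 | s ≥ 2 | s = 1 |
| 2 | s ≥ 4 | s = 2 |
| 3, 4 | s ≥ n + 8r | s ≤ n − 2 |
| 5 | s ≥ 2n + 40 | s < 4n/3 − 1 |
| 6 | s ≥ 2n + 48 | s ≤ 2n − 2 |
| ≥ 7 | never | always |

The table is proved in Sections 2–4. Section 5 shows that s ≥ C log n suffices for r ≤ 6 when ties are absent or are broken without regard to the list. Section 6 replaces the condition l < n(n−1)/4 of [8, Theorem 3] by the exact condition l ≤ M − 2.

## 2. Tabu Search with a Fixed Sample Size

We minimize a function F on Bⁿ = {0,1}ⁿ, n ≥ 2. A *move* changes one specified coordinate or two specified coordinates. The tabu list φ holds the last l moves in order, or all previous moves during the first l steps. Moves outside φ are *free*. A pair (x, φ) is an *outcome*. We assume r ≤ s and put q = r − 1.

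A *tie rule* assigns a linear order of the moves to each outcome. It is *positional* if the order depends on x only. At each outcome the moves are *ranked* by the value of F to which they lead, with equal values ordered by the tie rule.

**Algorithm TS(r, l)**

1. Choose x₀ ∈ Bⁿ and start with an empty list.
2. Repeat:
   - 2.1. Draw a uniformly random set of r free moves.
   - 2.2. Make the best ranked move of this set.
   - 2.3. Update the list and the best value found.

There is no aspiration criterion. The algorithm *converges* if, from every outcome, it visits an optimal point with probability 1. Call a move or a path *possible* if it has positive probability. The outcomes form a finite Markov chain, so convergence holds exactly when some possible path leads from each outcome to an optimal point. The failure probability then decreases geometrically, as in [8]. Irreducibility would be too much to ask: for r ≥ 2 a unique maximum of F is never entered.

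**Theorem 1.** *Let |x| be the number of ones in x. Put F(0) = −n − 1 and F(x) = −|x| for x ≠ 0. If r ≥ 7 and |x₀| ≥ 3, then TS(r, l) never finds the optimum, whatever the list length and tie rule.*

**Proof.** A point with three or four ones has exactly six neighbors with at most two ones. A point with more ones has none. These six neighbors are strictly worse than all the others, so none is best in a sample of seven or more. Hence |x| ≥ 3 at all times. ∎

A small perturbation makes F injective without affecting the proof.

From now on r ≤ 6, and we use the language of graphs. Let E be the edge set of the complete graph on V = {0, 1, …, n}. The move changing coordinates i and j is the edge {i, j}. The move changing i alone is the edge {0, i}.

Fix an optimal point. Represent x by the set X of coordinates in which it differs from that point, adding the vertex 0 if their number is odd. Points are now the even subsets of V, and the fixed optimum is ∅. A move e takes X to X + e, where + is symmetric difference. For G ⊆ E, let ∂G be the sum of the edges of G.

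Two facts will be used throughout. A free move stays free until it is made. In any set of at least r free moves, the best ranked one is possible.

**Lemma 2.** *If all edges inside X are free, a possible path leads to an optimal point.*

**Proof.** If |X| ≥ 4, there are at least 6 ≥ r such edges, so one is possible. It reduces |X| and preserves the hypothesis. If |X| = 2, any sample containing the edge X leads to an optimal point. ∎

## 3. Sweeps of the Markov Chain

We cannot prescribe individual moves, but we can prescribe a large set of moves up to q exceptions.

**Lemma 3.** *Let K ⊆ E and |K| + r ≤ s. From any outcome there is a possible path that makes exactly the moves outside K ∪ D, once each, where D is some set of q moves disjoint from K. At its end all moves of K ∪ D are free.*

**Proof.** Along any path without repeated moves, let G be the set of moves not yet made. After t steps we have l − t = |G| − s. Writing a⁺ = max(a, 0), we obtain:

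(1) *The forbidden moves of G are among the last (|G| − s)⁺ moves made before the path began.*

Thus G∖K contains at least min(|G∖K|, s − |K|) free moves. We can continue inside G∖K until q of its moves remain. Then |G| < s, so all of G is free. ∎

We call this path a *sweep with reserve K* and *debt D*. It adds ∂E + ∂K + ∂D to the current point.

**Lemma 4.** *Let s ≥ 2r and let P be an even set. From any outcome a possible path leads to a point P + ∂D, where D consists of at most q free moves.*

**Proof.** Suppose the current point is P′ + ∂D with |D| ≤ q. Initially this holds with D = ∅. A sweep with reserve D leads to P′ + ∂E + ∂D′. For any edge e, a second sweep with reserve D′ + {e} leads to P′ + e + ∂D″. Every even set is a sum of edges, so repetition replaces P′ by P. ∎

**Theorem 5.** *TS(r, l) converges for every F and every tie rule in each of the following cases:*

*(a) r ≤ 2 and s ≥ 2r;*

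*(b) 3 ≤ r ≤ 6 and s ≥ kn + 8r, where k = ⌊(r−1)/2⌋.*

**Proof.** For (a), Lemma 4 with P = ∅ leads to ∅ or to a point that is a free edge. Apply Lemma 2.

For (b), let Z = {0, …, k} and O = V∖Z. The k + 1 edges from a vertex of O to Z are its *exits*. Let K be the set of all edges meeting Z, and let Y ⊆ K consist of the edges from O to 0. Then |Y| = |O| and |K∖Y| ≤ kn. Choose an even set P with P + ∂K ⊇ O. We build a path in four stages, in which each Dᵢ has at most q edges.

*Stage 1.* Use Lemma 4 to reach P + ∂D₀.

*Stage 2.* Make a sweep with reserve Y and debt D₁. Then make moves of Y while at least r remain, leaving a set D₂. At least the last |Y| − q moves now belong to Y.

*Stage 3.* Let G be the set of moves not made since the start of this stage. By (1) and Stage 2, at most (|G| − s − |Y| + q)⁺ moves of G∖K are forbidden. So G∖K contains at least

min(|G∖K|, s − |K∖Y| − q)

free moves. The second term is at least r. We can therefore make moves of G∖K until G = K ∪ D₃. The point is now

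X = P + ∂K + ∂D₀ + ∂D₁ + ∂D₂ + ∂D₃.

Each edge of D₂ has only one end in O, so |X ∩ O| ≥ |O| − 7q.

*Stage 4.* While b = |X ∩ O| ≥ 2, make an exit of a vertex in X ∩ O. Each such move removes that vertex from X and reduces both b and |G| by one. Hence throughout this stage

|G| ≤ kn + 8q + b ≤ s + b − 2.

All (k+1)b exits of the remaining vertices lie in G. By (1), at least (k+1)b − (b−2) ≥ 2k + 2 ≥ r of them are free. So the next move is possible.

When b ≤ 1, all of G is free and every edge inside X belongs to G. Apply Lemma 2. ∎

## 4. Lower Bounds

Let 3 ≤ r ≤ 6. Put λ = 1 for r = 3, 4, put λ = 4/3 for r = 5, and put λ = 2 for r = 6.

Call G ⊆ E *dense* if every partition of V into p parts has at least λ(p−1) edges of G between different parts. A dense set has at least λn edges, and its supersets are dense. For λ = 2 this is the condition of Tutte [12] and Nash-Williams [10] for two disjoint spanning trees. Such trees also govern Lehman's solution of the Shannon switching game [9]. We borrow only the condition.

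Call a multigraph *thin* if any p ≥ 2 of its vertices span fewer than λ(p−1) edges. A thin multigraph contains no K₄.

Given a partition of V, the *quotient* of G has the parts as vertices and the edges of G between different parts as edges. Let [X] be the set of parts that meet X in an odd number of vertices. Then [X + e] = [X] + [e].

The pair (X, G) is *locked* if there is a partition for which:

- the quotient of G becomes thin after deletion of at most one edge;
- [X] is nonempty and is not the vertex set of a K₄ in the quotient.

A locked pair has X ≠ ∅, and it stays locked when G is replaced by a subset. The next two lemmas show that a loss of density creates a lock, and that a lock can be kept by excluding q moves.

**Lemma 6.** *If G is dense and G − e is not, then for every X at least one of (X, G) and (X + e, G − e) is locked.*

**Proof.** Choose a partition that violates density for G − e and has the least number p of parts. Since G is dense, e joins two different parts.

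The quotient of G − e is thin. Indeed, suppose that p′ ≥ 2 parts span at least λ(p′−1) edges. Merging them leaves p − p′ + 1 parts with fewer than λ(p − p′) edges between them, contrary to the choice of p.

If [X + e] ≠ ∅, this partition locks (X + e, G − e). Otherwise [X] = [e] has two elements, and the partition locks (X, G). ∎

**Lemma 7.** *Let (X, G) be locked, and let |X| ≥ 4 if r = 6. Then all but at most q moves e ∈ G have the following properties: (X + e, G − e) is locked, X + e is not an edge of G, and |X + e| ≥ 4 if r = 6.*

**Proof.** Keep the partition that locks (X, G). Let H be the quotient and f the edge to be deleted, if there is one. Call a move *bad* if it lacks a required property.

*Case r ≤ 5.* A thin multigraph now has no cycle of length 2, 3 or 4, so H has no K₄. A bad move therefore satisfies X + e ∈ G or [e] = [X].

Call a set of one or two edges of H a *join* if its set of odd-degree vertices is [X]. Each bad move e gives a join contained in {e, X + e}. If X + e ∈ G, take those of the two edges that connect different parts. Otherwise take {e}. Any member g of this join restricts e to g or X + g, so each join comes from at most two bad moves.

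For λ = 1, H has at most one edge. This gives at most two bad moves.

For λ = 4/3, suppose two different joins both contain f or both avoid it. Their symmetric difference is nonempty, has even degrees and has at most four edges. It gives a cycle of length at most 4 in H − f, which is impossible. So there are at most two joins and four bad moves.

*Case r = 6.* Any p ≥ 2 parts span at most 2p − 2 edges of H. A bad move has at least one of three types:

- (i) |X| = 4 and e ⊂ X;
- (ii) [e] = [X];
- (iii) [X] + [e] is the vertex set of a K₄ in H.

Suppose H contains a K₄, on a vertex set Q. Every K₄ and every pair of parallel edges must contain f. A parallel pair would make Q span seven edges, so H is simple. A second K₄ would give 9 edges on 5 vertices or 11 edges on 6 vertices, so Q is unique. Thus there is at most one move of type (iii), and H is simple if there is one.

If |X| ≥ 6, there are at most 2 + 1 bad moves. Let |X| = 4. Since [X] ≠ ∅, the vertices of X are distributed among the parts in one of three ways.

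*Distribution 3+1.* Three edges inside X lie within a part. Every other move of type (i) or (ii) connects the two parts. There are at most two such edges, and at most one if a move of type (iii) exists. The total is at most 5.

*Distribution 2+1+1.* One edge inside X lies within a part. Every other move of type (i) or (ii) connects two of the three parts. There are at most four such edges, and at most three if a move of type (iii) exists. The total is at most 5.

*Distribution 1+1+1+1.* Type (ii) does not occur. There are at most five moves of type (i), because [X] does not carry a K₄. If a move e of type (iii) exists, then [X] ∪ Q has five vertices and spans at most eight edges. Four of these are not inside [X], namely e and the three edges of the K₄ at the vertex of Q∖[X]. So type (i) has at most four moves, and the total is again at most 5. ∎

**Theorem 8.** *Let 3 ≤ r ≤ 6 and r ≤ s < λn − 1. Let F equal 0 at one point and 1 elsewhere. There is a tie rule, depending on the point and the tabu list, under which TS(r, l) with a uniformly random initial point ever finds the optimum with probability at most n⁴2⁻ⁿ.*

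**Proof.** The hypotheses imply n ≥ 4. In a partition with p ≥ 2 parts, at least n edges of E leave each part, so E is dense.

For an outcome with a full list and for s ≤ j ≤ M, let G(j) be E without the M − j most recent moves. These sets increase with j. The set G(s) consists of the free moves, G(s+1) is not dense, and G(M) = E. After a move e the new sets are

(2) G′(j) = G(j+1) − e, for s ≤ j < M.

Call an outcome with a full list *safe* if:

- (X, G(j)) is locked whenever G(j) is not dense;
- X is not a free edge, and |X| ≥ 4 if r = 6.

The point of a safe outcome is not optimal.

*The rule.* At a safe outcome let J be the largest index for which (X, G(J)) is locked. Then J ≥ s + 1. Put last the bad moves of Lemma 7 for this pair. All free moves lead to the value 1, and at most r − 1 moves are bad, so no bad move can be made. At all other outcomes use one fixed order.

*Safe outcomes lead to safe outcomes.* Let e be the move made. For j < J we have G′(j) ⊆ G(J) − e, so (X + e, G′(j)) is locked.

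For J ≤ j < M the pair (X, G(j+1)) is not locked, so G(j+1) is dense. By Lemma 6, either G′(j) is dense or (X + e, G′(j)) is locked. The set G′(M) is dense. The second condition of safety follows from Lemma 7, since G′(s) ⊆ G(J).

*A safe outcome is reached with high probability.* Consider the *blind walk*, which is the algorithm run on a constant function with the fixed order. Its moves are independent of its initial point, so each of its points is uniformly distributed. There are M + 1 points with |X| ≤ 2. Hence, except with probability at most

(2l + 1)(M + 1)2⁻ⁿ ≤ n⁴2⁻ⁿ,

the blind walk has |X| ≥ 4 at all times 0, …, 2l. Assume this event. With the same samples, the real run follows the blind walk until time 2l or the first safe outcome. It remains to find a safe outcome of the blind walk by time 2l.

Follow the set of moves not made since time l. At time l + i it equals G(M − i). It is dense for i = 0 and is not dense for i = l. So at some step e there is an index j for which G(j+1) is dense and G′(j) is not.

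Take the largest j for which G′(j) is not dense at this step. The set G(j+1) is still dense. By Lemma 6, either (X, G(j+1)) or (X + e, G′(j)) is locked. In the first case the outcome before the move is safe. In the second case the outcome after it is safe. ∎

For s = r and n ≥ 4 the same probability bound holds for every r, with just a fixed order. The blind walk never makes the last r − 1 moves of the order, so it repeats the other l + 1 moves cyclically. It visits at most 2(l+1) ≤ 2M points, and the same union bound applies. This completes Table 1.

## 5. Positional Tie Rules

The rule of Theorem 8 reads the tabu list. We now show that a linear lower bound requires this. The idea is to prepare a small reserve that can remove any debt.

Fix F and a positional rule. Given a point X and a set G of free moves, repeatedly make the best ranked remaining move of G until q moves remain. This path is possible. The remaining set depends only on X and G, and we denote it by ρ(X, G).

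In this section a *debt* is any set of q edges. Fix a set Z of seven vertices. An edge set *avoids* Z if none of its edges meets Z. An edge set B *clears* a debt D if B ∩ D = ∅ and

ρ(T + ∂B + ∂D, B ∪ D) ⊆ B for each of the 64 even sets T ⊆ Z.

The next proof uses the symmetry argument of sampling lemmas [3]. The halving that follows it is the classical way to find small dominating sets in tournaments [1].

**Lemma 9.** *For every nonempty family of debts avoiding Z there is a set B of at most 3200 edges, avoiding Z, such that at least half of the debts share an edge with B or are cleared by B.*

**Proof.** Draw D₁, …, D₆₄₀ independently and uniformly from the family. Let G be their union, and let Bᵢ be the union of those with index other than i. Call i *exceptional* if Dᵢ is disjoint from Bᵢ and is not cleared by it.

An exceptional Dᵢ contains an edge of one of the 64 sets ρ(T + ∂G, G), and it shares that edge with no other Dⱼ. So at most 64q ≤ 320 indices are exceptional. By symmetry, the index 1 is exceptional with probability at most 1/2. Since D₁ is independent of B₁, some value of B₁ has the required property. ∎

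**Theorem 10.** *There is an absolute constant C such that TS(r, l) converges for every F and every positional tie rule whenever r ≤ 6 and s ≥ C log n.*

**Proof.** By Theorem 5 we may assume r ≥ 3. Taking C large, we may also assume n ≥ 76. Choose eleven disjoint sets of seven vertices, with union W. A debt has at most ten endpoints, so it avoids one of these sets.

For each of the eleven sets Z, start with all debts avoiding Z and apply Lemma 9 repeatedly to those not yet dealt with. There are at most M⁵ debts, so this produces O(log n) sets B in total. Let U consist of W and the endpoints of their edges. Let R consist of all these sets B and all edges from U to W. Then |R| = O(log n), and we choose C so that s ≥ |R| + 2r.

By Lemma 4, reach a point ∂E + ∂R + ∂D₀. A sweep with reserve R ∪ D₀ leads to

X = A + ∂D, where A = ∂(R ∩ D₀) ⊆ U.

Here D is a debt disjoint from R, and all of R ∪ D is free. Choose one of the sets Z that D avoids. Some B constructed for Z clears D, since none shares an edge with D. We continue in three stages.

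First, for each vertex of (A + ∂B)∖Z make one of its seven edges to Z. These edges are free and lie outside B ∪ D. The point becomes T + ∂B + ∂D for some even T ⊆ Z.

Second, follow the path that defines ρ on B ∪ D. Since B clears D, the point becomes T + ∂D′ with D′ ⊆ B. In particular X ⊆ U.

Third, each vertex of X∖Z still has at least six free edges to Z. Make one for each such vertex. Now X ⊆ Z, and all edges inside Z are still free. Apply Lemma 2. ∎

The theorem also covers uniformly random tie-breaking, because every path possible under a fixed order remains possible. Combining it with Theorem 1 gives a statement that does not involve ties.

**Corollary 11.** *Let s ≥ max(r, C log n). Then TS(r, l) converges for every injective F if and only if r ≤ 6.*

## 6. The Variant with Independent Sampling

In the modified algorithm of [8], each free move is sampled independently with probability p, 0 < p < 1. An empty sample leaves the outcome unchanged. Irreducibility on the outcomes with full lists is proved there for l < n(n−1)/4.

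The exact range is about twice as long. Connectivity of the lists alone, and the two rotations used below, are known from work on universal cycles [7, 11]. We only have to control the point as well.

**Theorem 12.** *For 0 ≤ l ≤ M, the modified algorithm is irreducible on the outcomes with full lists if and only if l ≤ M − 2.*

**Proof.** For l = M no move is free. For l = M − 1 each move is forced, so the cyclic order of the M ≥ 3 moves never changes. In both cases the chain is reducible.

Let l ≤ M − 2. Extend the list to an ordering (e₁, …, e_M) of E whose last l entries are the list, oldest first. Every free move is possible. Making e₁ or e₂ gives the operations

α: (X; e₁, …, e_M) ↦ (X + e₁; e₂, …, e_M, e₁),

β: (X; e₁, …, e_M) ↦ (X + e₂; e₁, e₃, …, e_M, e₂).

Both are permutations of a finite set, so every element of the group they generate is realized by a possible path. On positions they generate a full cycle and an adjacent transposition. Hence every ordering can be reached.

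Applying α M times and then β M − 1 times restores the ordering and adds ∂E + (∂E + e₁) = e₁ to X. Conjugating this operation, we can add any chosen edge while keeping the ordering. So every point can be reached with every ordering. ∎

## 7. Further Research Directions

Apart from additive constants, Table 1 leaves one gap: the coefficient of n for r = 5 lies between 4/3 and 2. For r = 2 only the case s = 3 is undecided.

For positional rules we do not know whether a constant number of free moves suffices. The constant C in our proof is large, so Theorem 5 is the better bound in moderate dimensions.

Our convergence results give no useful bound on the running time. It would also be interesting to find the largest convergent sample size for special classes of objectives, such as quadratic functions.
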